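\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proofof}[1]{\medskip\noindent{\em Proof of #1:}}{\hfill$\blacksquare$\medskip}

\newcommand{\real}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\interior}{\mathrm{int}\,}

\begin{document}

\title{The limits of strict differential positivity\\ for the damped pendulum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forni and Sepulchre showed that the pendulum is strictly differentially positive when its damping exceeds $2$, and left a range of smaller dampings open. This paper determines all positive dampings and constant torques for which the property holds, with no restriction on the cone field other than continuity. The answer is given by three curves: the node-focus transition, the homoclinic bifurcation, and the minimal speed of a reaction-diffusion front. Contraction over a time horizon gives the same range as pointwise contraction. The range contains an open set of parameters at which a stable fixed point coexists with a stable limit cycle. No strictly monotone system on a vector space or flat cylinder, of any dimension, has this behavior. For those parameters, a smooth cone field certifies strict differential positivity on the whole state space, but no semialgebraic one does, nor any that is definable in an o-minimal structure. On the standard invariant strip, polynomial certificates exist, but their size grows at least as the inverse square of the damping.
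\end{abstract}

\section{Introduction}

Differential positivity asks the linearization of a system to preserve a field of cones \cite{FS}. When the cone is constant, the property is monotonicity. The freedom to move the cone from point to point raises two questions: how many more systems does it reach, and how complicated must the cone field be to reach them?

The present paper studies both questions on the leading example of the theory, the pendulum
\begin{equation}
\label{eq:pendulum}
\Sigma:\quad \dot\vartheta=v,\qquad \dot v=u-\sin\vartheta-kv
\end{equation}
on the cylinder $\calX=\mathbb{S}\times\real$, with damping $k>0$ and constant torque $u$. Forni and Sepulchre \cite[Section VIII]{FS}, \cite{FS2} prove strict differential positivity for $k>2$ with a constant cone. The same threshold appears in earlier work on the Josephson junction \cite{Levi}. They also observe that a homoclinic orbit obstructs the property at some torque when $k\leq k_c\approx1.19$. For the remaining ``grey'' area $k_c\leq k<2$, they suggest that positivity may hold over a uniform time horizon, and they postpone the analysis.

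The closest later results are converse theorems. Strict differential positivity holds in the basin of a hyperbolic limit cycle, or of a stable fixed point with a simple real dominant eigenvalue \cite{MFS}, and in the basin of a compact one-dimensional normally hyperbolic attractor \cite{FMS}. This covers $|u|>1$. For $|u|\leq1$, these theorems do not say at which parameters the attractor is normally hyperbolic. They also do not provide one cone field across the basins of a fixed point and a coexisting limit cycle.

Our first contribution is the exact range of strict differential positivity of \eqref{eq:pendulum}. For every $k\leq2$ there is a threshold $U(k)\in[0,1]$ such that the property holds if and only if $|u|>U(k)$. In the grey area, the threshold is determined by the minimal speed of a travelling front. A time horizon gains nothing, whereas a moving cone gains a great deal. In particular, the range enters the bistable region at every damping below $k_c$.

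Our second contribution is a lower bound for that part of the range. There, no change of coordinates and no added state variables give a strictly monotone model with the same attractor. Moreover, every cone field that certifies the property on $\calX$ swings infinitely often along a vertical line of the phase portrait. It therefore has no finite description by polynomials, exponentials and logarithms. This limits any search within a fixed family of cones, such as the polyhedral and quadratic families in \cite{Forni,KF} with polynomial coefficients. A related phenomenon in stability theory is the polynomial vector field without a polynomial Lyapunov function of \cite{AKP}. In that example, however, one logarithm suffices.

Section \ref{sec:nutshell} explains the results on the phase portrait. Section \ref{sec:prelim} fixes definitions and recalls the classical facts that we use. Section \ref{sec:range} gives the range of differential positivity, and Section \ref{sec:lower} gives the lower bounds. The appendix contains the proofs.

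\section{The results in a nutshell}
\label{sec:nutshell}

Take $0<u<1$. The pendulum has one saddle and one sink. A cone can be contracted at the sink only if the sink is a node, so assume that it is.

Two orbits leave the saddle in opposite directions. One of them has its velocity in the cone field and the other in the opposite cone field, and this remains true for all time. The orbit that leaves to the left always enters the node from the right, along the dominant eigenvector. Everything then depends on the orbit that leaves to the right. Its fate changes at two dampings $k_h<k_*$.

\begin{center}
\begin{tabular}{lll}
damping & fate of the orbit & positivity\\ \hline
$k>k_*$ & enters the node from the left & yes\\
$k=k_*$ & enters along the fast direction & no\\
$k_h<k<k_*$ & overshoots and comes back & no\\
$k=k_h$ & returns to the saddle & no\\
$k<k_h$ & spirals onto the limit cycle & yes
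\end{tabular}
\end{center}

In the third row both orbits enter the node from the same side, so the cone there would contain a line. In the last row the two orbits never meet again, and the conflict disappears. Lowering the damping can thus destroy differential positivity and then restore it.

The cost of the last row is visible backward in time. The two stable separatrices of the saddle bound the basin of the node. Along both of them the cone must point out of that basin, or along both into it. Since the limit cycle blocks the way up, both separatrices spiral down the cylinder. A vertical line meets them alternately, and the cone has to swing from one side of the vector field to the other between any two meetings.

\section{Mathematical preliminaries\\ and basic assumptions}
\label{sec:prelim}

Throughout, $k>0$. By the symmetry $(\vartheta,v,u)\mapsto-(\vartheta,v,u)$ we take $u\geq0$ unless we write $|u|$. We denote the state by $x=(\vartheta,v)$, the vector field by $f$ and the flow, which is complete, by $\psi_t$. The determinant of two tangent vectors is $\delta x\wedge\delta y$. Note that $\det\partial\psi_t=e^{-kt}$.

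The strip $\calB_V:=\{|v|\leq V\}$ is forward invariant for $V\geq(1+u)/k$. If this inequality is strict, $f$ is transverse to the boundary and every trajectory enters the strip. The global attractor $\calA$ is the union of the bounded complete orbits.

\subsection{Cone fields}

A \emph{cone field} assigns to each point $x$ a closed sector $\calK(x)\subseteq T_x\calX$ of opening in $(0,\pi)$, whose two boundary rays depend continuously on $x$. It is smooth if these rays are smooth.

\begin{definition}
Let $\calK$ be a cone field on a forward invariant set $\calS$.

(a) $\calK$ is \emph{contracted over a horizon} if, for some $T>0$ and all $x\in\calS$,
\begin{equation}
\label{eq:horizon}
\partial\psi_T(x)\big(\calK(x)\setminus\{0\}\big)\subseteq\interior\calK(\psi_T(x)).
\end{equation}

(b) Following \cite{FS}, $\Sigma$ is \emph{strictly differentially positive} with respect to $\calK$ if $\partial\psi_t(x)\calK(x)\subseteq\calK(\psi_t(x))$ for all $t\geq0$, and there are $T>0$ and a cone field $\calR\subseteq\interior\calK\cup\{0\}$ such that $\partial\psi_t(x)\calK(x)\subseteq\calR(\psi_t(x))$ for all $t\geq T$. The pairs $(\calK(x),\calR(x))$ are required to be linearly isomorphic to one another.
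\end{definition}

Property (a) is our reading of positivity over a time horizon. It follows from (b), and it asks for no invariance at intermediate times.

The angle $\varphi$ of a tangent vector $(\delta\vartheta,\delta v)$ evolves along the linearized flow by $\dot\varphi=g(x,\varphi)$, where
\[
g(x,\varphi):=-\sin^2\varphi-\cos\vartheta\cos^2\varphi-k\sin\varphi\cos\varphi .
\]
A smooth cone field, given by the angles in $[\varphi_-(x),\varphi_+(x)]$, is \emph{contracted pointwise} if
\begin{equation}
\label{eq:pointwise}
\dot\varphi_+>g(x,\varphi_+),\qquad \dot\varphi_-<g(x,\varphi_-).
\end{equation}
The dot denotes the derivative along $f$. On a forward invariant set, \eqref{eq:pointwise} implies \eqref{eq:horizon} for every $T>0$.

\subsection{The phase portrait}

For $u>1$ there is no fixed point. For $u\leq1$ put $a:=\arcsin u$. The fixed points are $x_0:=(a,0)$ and $x_1:=(\pi-a,0)$. They are a sink and a saddle for $u<1$, and they merge into a saddle-node at $u=1$. The eigenvalues at $x_0$ are real and distinct if and only if
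\[
k>k_n(u):=2(1-u^2)^{1/4}.
\]
At a fixed point with distinct real eigenvalues, we call the eigenvectors of the larger one \emph{dominant} and those of the smaller one \emph{fast}. An orbit leaves or arrives \emph{along} a vector if $f/|f|$ tends to that vector. A nonconstant orbit that converges to such a fixed point arrives along an eigenvector.

One orbit $\gamma_+$ leaves $x_1$ into $v>0$, along a dominant eigenvector. For $u<1$ a second orbit $\gamma_-$ leaves along the opposite vector. We use the following classical description \cite{Tricomi,Urabe,AVK,LHM}.

\smallskip
\noindent(P1) There is a continuous increasing bijection $k_h:[0,1]\to[0,k_c]$ such that a periodic orbit exists if and only if $u>1$ or $k<k_h(u)$. This orbit is unique and asymptotically stable. It lies in $v>0$ and encircles the cylinder.

\smallskip
\noindent(P2) Let $u\leq1$. If $k<k_h(u)$, then $\gamma_+$ converges to the periodic orbit. If $k=k_h(u)$, it returns to $x_1$ along a fast eigenvector. If $k>k_h(u)$, its lift from $(-\pi-a,0)$ stays in $\vartheta<\pi-a$ and converges to $(a,0)$. For $u=1$ and $k>k_c$, it does so within $v>0$ and along a dominant eigenvector.

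\smallskip
\noindent(P3) $\calA$ consists of the fixed points, the orbits $\gamma_\pm$ and the periodic orbit, whichever of these exist.

\subsection{Travelling fronts}

Let $G$ be smooth, positive on $(0,Y)$ and zero at both ends, with $G'(0)>0>G'(Y)$. Fronts of speed $k$ of the equation $y_t=y_{xx}+G(y)$ solve
\begin{equation}
\label{eq:front}
\ddot y+k\dot y+G(y)=0 .
\end{equation}
We use the following result \cite{HR,AW}.

\smallskip
\noindent(F) The orbit of \eqref{eq:front} that leaves $(Y,0)$ with $\dot y<0$ decreases monotonically to $y=0$ if and only if $k$ is at least
\begin{equation}
\label{eq:minmax}
c(G):=\inf_P\sup_{0<y<Y}\Big(P'(y)+\frac{G(y)}{P(y)}\Big).
\end{equation}
Here $P\in C^1[0,Y]$ is positive on $(0,Y)$, with $P(0)=0<P'(0)$. One has $c(G)\geq2\sqrt{G'(0)}$, with equality for concave $G$. The orbit arrives along a dominant eigenvector if $k>c(G)$, and along a fast one if $k=c(G)>2\sqrt{G'(0)}$.

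\smallskip
For $u<1$, both $\gamma_+$ and $\gamma_-$ are orbits of this kind. For $\gamma_-$, take $y=\vartheta-a$ and $G(y)=\sin(a+y)-u$, which is concave on $[0,\pi-2a]$. Thus, \emph{for $k>k_n(u)$, the orbit $\gamma_-$ stays in $v<0$ and arrives at $x_0$ along a dominant eigenvector.} For $\gamma_+$, take $y=a-\vartheta$ and
\[
G_a(y):=\sin a-\sin(a-y),\qquad Y=\pi+2a .
\]
We define
\[
k_*(u):=c(G_a)\ \text{ for }u<1,\qquad k_*(1):=k_c .
\]
By (F) and (P2), $k_*\geq\max\{k_n,k_h\}$.

\section{The range of differential positivity}
\label{sec:range}

\subsection{Three regimes}

The next theorem shows that the weakest and the strongest forms of cone contraction hold for the same parameters.

\begin{theorem}
\label{thm:range}
For $k>0$ and $u\geq0$, the following are equivalent.
\begin{itemize}
\item[(i)] Some cone field on $\calA$ is contracted over a horizon.
\item[(ii)] $\Sigma$ is strictly differentially positive on all of $\calX$, with respect to a smooth cone field that is contracted pointwise.
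\item[(iii)] The parameters belong to one of the regimes
\[
\begin{array}{ll}
\text{(rotation)} & u>1,\\
\text{(rest)} & u\leq1,\ \ k>k_*(u),\\
\text{(coexistence)} & u\leq1,\ \ k_n(u)<k<k_h(u).
\end{array}
\]
\end{itemize}
\end{theorem}

In the first two regimes the attractor is a closed curve, which is the setting of \cite{FMS}. In the coexistence regime it is not a manifold, since it contains the limit cycle together with an orbit that spirals onto it.

\subsection{The grey area}

To read Theorem \ref{thm:range} at a fixed damping, one needs the shape of $k_*$. Its monotonicity does not follow from the usual comparison of nonlinearities, because $\partial_aG_a$ changes sign.

\begin{proposition}
\label{prop:speed}
The function $k_*$ is nonincreasing on $[0,1]$. For $0\leq u<1$,
\[
2(1-u^2)^{1/4}\leq k_*(u)\leq\sqrt{1+u}+\sqrt{1-u},
\]
and the lower bound is attained for $u\leq1/3$.
\end{proposition}

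For $0<k\leq2$, let $u_n(k):=\sqrt{1-k^4/16}$ and
\[
U(k):=\begin{cases}
\max\{u_n(k),\,k_h^{-1}(k)\}, & k\leq k_c,\\
\inf\{u\in[0,1]\,|\,k_*(u)<k\}, & k>k_c .
\end{cases}
\]

\begin{corollary}
\label{cor:threshold}
The pendulum is strictly differentially positive on $\calX$ if and only if $k>2$, or $k\leq2$ and $|u|>U(k)$. The threshold satisfies $U(k_c)=1$, $u_n(k)\leq U(k)<1$ for $k\neq k_c$, and $U(k)=u_n(k)$ for $1.95\leq k\leq2$.
\end{corollary}

The condition $k>2$ of \cite{FS} is therefore optimal if it must hold for every torque, even when the cone may depend on the state and on the torque. It is not optimal for any single nonzero torque. Each damping $k_c<k<2$ is strictly differentially positive exactly for the torques above a threshold in $(0,1)$. For each $k<k_c$, the coexistence regime is the nonempty interval $U(k)<u\leq1$. That regime is thin, but it has nonempty interior.

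\subsection{Example: a cubic cone field for $u>1$}
\label{sec:example}

In the rotation regime a certificate can be written down. Put $\alpha:=\langle f,\delta x\rangle/|f|^2$ and $\beta:=f\wedge\delta x$, and let $f^\perp$ be $f$ rotated by $\pi/2$. Along the linearized flow,
\[
\dot\beta=-k\beta,\qquad
\dot\alpha=\beta\,\frac{\langle f,(\partial f+\partial f^T+kI)f^\perp\rangle}{|f|^4}.
\]
The matrix in this formula has norm at most $\sqrt{k^2+4}$. Also $\langle f,(k,1)\rangle\geq u-1$. Hence $|\dot\alpha|\leq M|\beta|$, where $M:=(1+k^2)\sqrt{k^2+4}/(u-1)^2$. The ratio $r:=|\beta|/\alpha$ then satisfies $\dot r\leq-kr/2$ for $0\leq r\leq k/(2M)$. This gives strict differential positivity on $\calX$ with respect to
\begin{equation}
\label{eq:cubic}
\calK(x):=\{\delta x\,|\ k\langle f,\delta x\rangle\pm2M|f|^2f\wedge\delta x\geq0\},
\end{equation}
with $\calR$ defined by $r\leq k/(4M)$. Two inequalities of degree three in $v$ thus suffice for all $k>0$ and $u>1$.

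\section{Lower bounds in the coexistence regime}
\label{sec:lower}

\subsection{Constant cones do not suffice in any dimension}

For $k>2$ the pendulum is monotone once its angle is unwrapped \cite{FS}. One may ask whether the coexistence regime is also monotone in suitable coordinates, perhaps with additional angles and stable variables. Call a system \emph{strictly monotone on a flat cylinder} if it is smooth and forward complete on $\real^N/\Lambda$, where $\Lambda$ is a discrete subgroup, and it preserves a constant closed, convex, pointed and solid cone that it contracts as in \eqref{eq:horizon}. Vector spaces and tori are included.

\begin{proposition}
\label{prop:flat}
In the coexistence regime, the flow on $\calA$ is not topologically equivalent to the flow on an asymptotically stable compact invariant set of any strictly monotone system on a flat cylinder.
\end{proposition}

The obstruction is the familiar no-passing rule \cite{Middleton}: a trajectory at rest cannot be overtaken by a rotating one. Theorem \ref{thm:range} shows that differential positivity is not subject to this rule, already for the pendulum.

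\subsection{Polynomial cone fields must have large degree}

We say that a cone field has \emph{format} $(m,d)$ if the condition $\delta x\in\calK(x)$ is a Boolean combination of $m$ inequalities $Q_i(\vartheta,v,\delta x)\geq0$, where each $Q_i$ is a polynomial of degree at most $d$ in $v$. The dependence on $\vartheta$ and $\delta x$ is arbitrary, and piecewise definitions are allowed. For example, \eqref{eq:cubic} has format $(2,3)$.

A far larger class consists of the cone fields that are definable in an o-minimal structure, as subsets of $[0,2\pi)\times\real^3$. We only use the defining property of such a structure: each definable subset of $\real$ is a finite union of points and intervals. The class contains all semialgebraic cone fields. It also contains those given by finite formulas in polynomials, exponentials, logarithms, and analytic functions restricted to compact boxes, such as $\sin\vartheta$ and $\cos\vartheta$ \cite{vdDM}.

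\begin{theorem}
\label{thm:lower}
Let $(k,u)$ be in the coexistence regime and let $V\geq(1+u)/k$.
\begin{itemize}
\item[(i)] Some cone field on $\calB_V$, given by two polynomial inequalities in $(\cos\vartheta,\sin\vartheta,v,\delta x)$, is contracted pointwise.
\item[(ii)] Every cone field of format $(m,d)$ on $\calB_V$ that is contracted over a horizon satisfies
\[
md\ \geq\ \frac{V}{16\pi k}-2\ \geq\ \frac{1}{16\pi k^2}-2 .
\]
\item[(iii)] No cone field on $\calX$ that is contracted over a horizon is definable in an o-minimal structure.
\end{itemize}
\end{theorem}

The transition is abrupt. Fix $k<k_c$. For every $u>1$, two cubic inequalities certify strict differential positivity on $\calX$. For $U(k)<u\leq1$ the property still holds, but it has no semialgebraic certificate. No degeneracy is responsible: for $U(k)<u<1$, both fixed points and the limit cycle are hyperbolic.

\section{Conclusions}

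For constant torque and positive damping, strict differential positivity of the pendulum is decided by the eigenvalues of the sink and by the fate of one separatrix. The property extends well below $k=2$, and it reaches a bistable behavior that strictly monotone systems on flat cylinders cannot reproduce. In that regime every global certificate oscillates infinitely often.

Three questions remain open. We do not know which part of the rest regime admits a semialgebraic cone field on the whole cylinder. We do not know whether the order $V/k$ in Theorem \ref{thm:lower} is attained. Finally, we have not determined the range for torques that vary in time within a prescribed interval.

\appendix

\subsection{Proofs of Section \ref{sec:range}}

The first lemma adds signs to the argument of \cite[Corollary 3]{FS}.

\begin{lemma}
\label{lem:signs}
Let $u\leq1$, and let $\calK$ be contracted over a horizon on a forward invariant set $\calS\supseteq\calA$.
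\begin{itemize}
\item[(a)] At each fixed point the eigenvalues are real and distinct, some dominant eigenvector is interior to $\calK$, and no fast eigenvector is in $\calK$.
\item[(b)] There is a sign $\sigma$ such that $\sigma f\in\calK$ on $\gamma_+$ and, if $u<1$, $-\sigma f\in\calK$ on $\gamma_-$.
\item[(c)] If the orbit of $x\in\calS$ arrives at a fixed point along a fast eigenvector, then $\pm f(x)\notin\calK(x)$.
\end{itemize}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:signs}}
At a fixed point, $e^{T\partial f}$ maps $\calK\setminus\{0\}$ into $\interior\calK$. By the Perron-Frobenius theorem for cones \cite[Chapter 1]{BP}, this matrix has a simple eigenvalue of strictly largest modulus. Its eigenvector is interior to $\calK$ and is, up to scaling, the only eigenvector in $\calK$. This is (a).

Since $\partial\psi_T(x)f(x)=f(\psi_T(x))$, each of the relations $f\in\calK$ and $-f\in\calK$ passes from $x$ to $\psi_{jT}(x)$ for every integer $j\geq0$. By (a) and continuity, the relations in (b) hold at all sufficiently negative times. Hence they hold at all times. If (c) failed, letting $j\to\infty$ would place a fast eigenvector in the cone at the fixed point, contrary to (a).
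\end{proofof}

The second lemma builds a cone field from a candidate Perron-Frobenius vector field on the attractor. Its first two steps are a form of the standard adapted metric construction for dominated splittings \cite{Gourmelon,FMS}.

\begin{lemma}
\label{lem:build}
Suppose that the eigenvalues at each fixed point are real and distinct. Suppose also that there is a continuous unit vector field $\bw$ on $\calA$ that is a dominant eigenvector at each fixed point and equals $\pm f/|f|$ elsewhere. Then (ii) of Theorem \ref{thm:range} holds.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:build}}

\textbf{1)} \underline{Contraction towards $\bw$}:
The angle $\varphi_0$ of $\bw$ solves $\dot\varphi_0=g(x,\varphi_0)$ on $\calA$. Let $q(x):=\partial_\varphi g(x,\varphi_0(x))$. A matrix $L$ acts on angles with derivative $\det L/|L\bw|^2$ at a unit vector $\bw$. Therefore
\[
\exp\int_0^tq(\psi_s(x))\,ds=\frac{e^{-kt}}{|\partial\psi_t(x)\bw(x)|^2}.
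\]
It follows that the mean of $q$ on the periodic orbit is $-k$. At a fixed point, $q$ is the smaller eigenvalue minus the larger one.

By (P3) and Poincar\'e recurrence, these finitely many orbits carry all invariant probability measures on $\calA$. Thus there is $\lambda>0$ such that $q$ has mean at most $-2\lambda$ for each such measure. Weak limits of averages over longer and longer orbit segments are invariant measures. Hence, for some $C$,
\begin{equation}
\label{eq:uniform}
\int_0^tq(\psi_s(x))\,ds\leq C-\lambda t\qquad(x\in\calA,\ t\geq0).
\end{equation}

\textbf{2)} \underline{Cones on the attractor}:
By \eqref{eq:uniform}, the function
\[
\rho(x):=\int_0^\infty\exp\Big(\int_{-t}^0q(\psi_s(x))\,ds\Big)dt
\]
is continuous and positive on $\calA$, and $\dot\rho=1+q\rho$. Put $\varphi_\pm:=\varphi_0\pm\varepsilon\rho$. Then
\[
\pm\big(\dot\varphi_\pm-g(x,\varphi_\pm)\big)=\varepsilon+O(\varepsilon^2)
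\]
uniformly on $\calA$. Fix $\varepsilon>0$ so small that \eqref{eq:pointwise} holds on $\calA$ and $2\varepsilon\rho<\pi$.

\textbf{3)} \underline{Smoothing}:
Approximate $\bw$ by a smooth vector field, and let $\bar\varphi$ be its angle, defined near $\calA$. Then $\varphi_\pm=\bar\varphi+h_\pm$ with real functions $h_\pm$ such that $h_\pm$ and $\dot h_\pm$ are continuous on $\calA$. For $h=h_\pm$ and $\tau>0$, choose a smooth $H$ on $\calX$ with $|H-h|\leq\tau^2$ on $\calA$. The smooth function
\[
\tilde h:=\frac1\tau\int_0^\tau H\circ\psi_t\,dt
\]
has derivative $(H\circ\psi_\tau-H)/\tau$ along $f$. As $\tau\to0$, $\tilde h$ and this derivative converge to $h$ and $\dot h$, uniformly on $\calA$. For small $\tau$ we obtain a smooth cone field $\calK_0$ that satisfies \eqref{eq:pointwise} on a neighborhood of $\calA$.

Fix $V>(1+u)/k$, and choose $S$ so large that $\psi_S(\calB_{V+1})$ lies in that neighborhood. On $\calB_{V+1}$ define
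\[
\calK(x):=\partial\psi_S(x)^{-1}\calK_0(\psi_S(x)).
\]
Condition \eqref{eq:pointwise} says that the vector field $(f,g)$ crosses the surfaces $\varphi=\varphi_\pm(x)$ transversally and inward. This property is preserved when the surfaces are transported by the flow of $(f,g)$. So $\calK$ satisfies \eqref{eq:pointwise}.

\textbf{4)} \underline{Extension to the cylinder}:
The map $(\xi,s)\mapsto\psi_{-s}(\xi)$ is a diffeomorphism from $\mathrm{bd}\,\calB_V\times[0,\infty)$ onto $\calX\setminus\interior\calB_V$. Let $e_\pm(\xi)$ be the unit vectors on the boundary rays of $\calK(\xi)$. Give the ray of $(1+p)e_++(1-p)e_-$ the coordinate $p$.

For small $s\geq0$, the image of $\calK(\psi_{-s}(\xi))$ under $\partial\psi_s$ is an interval of rays $[p_-(\xi,s),p_+(\xi,s)]$, with $p_\pm(\xi,0)=\pm1$. In these coordinates, \eqref{eq:pointwise} reads $\pm\partial_sp_\pm<0$. Choose $s_0>0$ such that $p_\pm$ are defined and $\pm p_\pm>1/2$ for $s\leq s_0$. Let $\chi$ be smooth and nondecreasing, equal to $0$ near $s=0$ and to $1$ for $s\geq s_0/2$. The functions
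\[
\tilde p_\pm:=(1-\chi)p_\pm\pm\tfrac12\chi e^{-s}
\]
are defined for all $s\geq0$, and they satisfy $\pm\tilde p_\pm>0$ and $\pm\partial_s\tilde p_\pm<0$. Redefine $\calK(\psi_{-s}(\xi))$ as the preimage of $[\tilde p_-,\tilde p_+]$ under $\partial\psi_s$. The result is a smooth cone field on $\calX$ that is contracted pointwise.

\textbf{5)} \underline{Uniform strictness}:
The Hilbert diameter of $\partial\psi_1\calK(\psi_{-1}(x))$ in $\calK(x)$ is finite and continuous in $x$. For $s\geq s_0$ it is constant, equal to the diameter of $[-e^{-1},e^{-1}]$ in $[-1,1]$. It is therefore bounded on $\calX$ by some $\Delta$.

Let $\calR(x)$ be the closed Hilbert ball of radius $\Delta$ in $\calK(x)$, centered at the image of the bisector of $\calK(\psi_{-1}(x))$. Then $\partial\psi_t\calK\subseteq\calR$ for $t\geq1$. For any two points there is a linear isomorphism that matches the two boundary rays and the central ray. It preserves Hilbert distances, so it matches the pairs $(\calK,\calR)$.
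\end{proofof}

\begin{proofof}{Theorem \ref{thm:range}}
Clearly (ii) implies (i).

[(iii)$\Rightarrow$(ii)]
In each regime the eigenvalues at the fixed points, if any, are real and distinct. Using (P3), define $\bw:=f/|f|$ on $\gamma_+$ and on the periodic orbit, and $\bw:=-f/|f|$ on $\gamma_-$. At a fixed point, let $\bw$ be the unit dominant eigenvector with $\delta\vartheta>0$. This is possible because no eigenvector is vertical.

We check that $\bw$ is continuous. It has the correct limits as $\gamma_\pm$ leave $x_1$. For $u<1$ we have $k>k_n(u)$, so $\gamma_-$ arrives at $x_0$ along a dominant eigenvector with $v<0$, and the limit is again correct. In the rest regime, $\gamma_+$ arrives at $x_0$ along a dominant eigenvector with $v>0$. This follows from (F) if $u<1$ and from (P2) if $u=1$. In the coexistence regime, $\gamma_+$ accumulates on the periodic orbit, and $\bw=f/|f|$ on both. In the rotation regime, $\calA$ is the periodic orbit. Lemma \ref{lem:build} applies in all cases.

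[(i)$\Rightarrow$(iii)]
Let $u\leq1$. Lemma \ref{lem:signs}(a) gives $k>k_n(u)$, so it remains to exclude $k_h(u)\leq k\leq k_*(u)$. At either endpoint, $\gamma_+$ arrives at a fixed point along a fast eigenvector, by (P2) or (F). This contradicts parts (b) and (c) of Lemma \ref{lem:signs}.

Suppose that $k_h(u)<k<k_*(u)$, so that $u<1$. On the axis $v=0$ we have $\dot v>0$ for $-\pi-a<\vartheta<a$, and $\dot v<0$ for $a<\vartheta<\pi-a$. By (F), $\gamma_+$ does not converge monotonically to $(a,0)$. Hence it crosses $\vartheta=a$ with $v>0$. By (P2), it then meets the axis at a point with $a<\vartheta<\pi-a$. There it enters the region bounded by the axis and $\gamma_-$, which it cannot leave.

Thus $\gamma_+$ arrives at $x_0$ with $v<0$, and by Lemma \ref{lem:signs} it arrives along a dominant eigenvector. So $f/|f|$ has the same limit $e$ on $\gamma_+$ and on $\gamma_-$. By Lemma \ref{lem:signs}(b) and continuity, $\calK(x_0)$ contains both $e$ and $-e$, a contradiction.
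\end{proofof}

\begin{proofof}{Proposition \ref{prop:speed}}

\textbf{1)} \underline{Bounds}:
The lower bound is part of (F). Since $G_a(y)=2\sin(y/2)\cos(a-y/2)$, the choice $P=2\sin(y/2)$ in \eqref{eq:minmax} gives
\[
P'+G_a/P=\cos(y/2)+\cos(a-y/2)\leq2\cos(a/2).
\]
The right side equals $\sqrt{1+u}+\sqrt{1-u}$.

For $u\leq1/3$, put $\lambda:=\sqrt{\cos a}$, $b:=\frac12\tan a$ and $P:=\lambda y(1-by)$. Here $2b^2\leq1/16$ and $Y<4$, so $P>0$ on $(0,Y]$. We have $\sin y\leq y-y^3/16$ on $[0,4]$. Indeed, on $[0,\pi]$ this follows from $\sin y\leq y-y^3/6+y^5/120$, and on $[\pi,4]$ from $\sin y\leq0$. Hence
\begin{align*}
G_a(y)&=\lambda^2\big(\sin y+2b(1-\cos y)\big)\\
&\leq\lambda^2(y+by^2-2b^2y^3)=P\,(2\lambda-P').
\end{align*}
By \eqref{eq:minmax}, $k_*(u)\leq2\lambda=k_n(u)$.

\textbf{2)} \underline{Perturbation of a fast front}:
We use a Melnikov computation. Fix $k$, and suppose that at some $a\in(0,\pi/2)$ with $k>k_n(\sin a)$, the orbit $\gamma_+$ converges monotonically to $x_0$ along a fast eigenvector. Let $y(t)=a-\vartheta(t)$ be this solution of \eqref{eq:front}, so that $v=-\dot y>0$. Let $-\lambda_1>-\lambda_2$ be the eigenvalues at $x_0$. Then $\lambda_1+\lambda_2=k$ and $\lambda_1\lambda_2=\cos a$.

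Since $\ddot v+k\dot v+v\cos\vartheta=0$, the function $h:=e^{\lambda_1t}(\dot v+\lambda_2v)$ satisfies
\[
\dot h=e^{\lambda_1t}(\cos a-\cos\vartheta)\,v .
\]
It tends to $0$ as $t\to-\infty$. It also tends to $0$ as $t\to\infty$, because $y$, $v$ and $\dot v$ are $O(e^{-\lambda_2t})$. Thus $\int\dot h\,dt=0$. Let $t_0$ be the time at which $\vartheta=-a$. Then $\dot h>0$ before $t_0$ and $\dot h<0$ after it. Therefore
\begin{align}
I&:=\int_{-\infty}^{\infty}e^{kt}(\cos a-\cos\vartheta)\,v\,dt\nonumber\\
&\phantom{:}=\int_{-\infty}^{\infty}\big(e^{\lambda_2t}-e^{\lambda_2t_0}\big)\dot h\,dt<0 .
\label{eq:melnikov}
\end{align}
The integrals converge because $2\lambda_2>k$.

For nearby values of $a$, let $y^+$ parametrize $\gamma_+$, and let $y^f$ parametrize the orbit that arrives at $x_0$ along a fast eigenvector from $y>0$. Normalize both to take the fixed value $y(0)$ at $t=0$, and put $v^+:=-\dot y^+$ and $v^f:=-\dot y^f$. By the unstable and strong stable manifold theorems, both depend smoothly on $a$. As $t\to-\infty$, $\partial_ay^+$ and its time derivative are bounded. As $t\to\infty$, $\partial_ay^f$ and its time derivative are $O(e^{-\mu t})$ for every $\mu<\lambda_2$.

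At the original parameter, both $z=\partial_ay^+$ and $z=\partial_ay^f$ solve
\[
\ddot z+k\dot z+z\cos\vartheta=\cos\vartheta-\cos a,\qquad z(0)=0 .
\]
The derivative of $W:=e^{kt}(\dot y\dot z-\ddot yz)$ is the first integrand in \eqref{eq:melnikov}. Moreover, $W$ vanishes at $-\infty$ for the first choice of $z$ and at $+\infty$ for the second. Integrating over the two half-lines gives
\[
v(0)\,\partial_a\big(v^+(0)-v^f(0)\big)=I<0 .
\]
So, for slightly smaller $a$, the orbit $\gamma_+$ lies above the fast orbit. It cannot cross that orbit, on which $v/y\to\lambda_2$. Hence it cannot converge monotonically to $x_0$ along a dominant eigenvector, which would require $v/y\to\lambda_1$.

\textbf{3)} \underline{Monotonicity}:
Fix $k$ and let $E:=\{a\in[0,\pi/2)\,|\,k>k_*(\sin a)\}$. By (F), $a\in E$ if and only if $k>k_n(\sin a)$ and $\gamma_+$ converges monotonically to $x_0$ along a dominant eigenvector. The set $E$ is relatively open. Indeed, such an orbit enters the sector $0<v<ky/2$ near $x_0$, and this sector traps orbits and excludes the fast direction for all nearby parameters.

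Let $a_0\in E$, and suppose that there is a first $a_1\in(a_0,\pi/2)$ outside $E$. Then $k>k_n(\sin a_1)$, because $k_n$ decreases. Crossing $\vartheta=a$ with $v>0$ is an open condition on $a$, so $\gamma_+$ is still monotone at $a_1$. It must then arrive along a fast eigenvector. By \textbf{2)}, parameters slightly below $a_1$ are outside $E$, a contradiction.

As $k$ was arbitrary, $k_*$ is nonincreasing on $[0,1)$. Finally, $k_*(u)\geq k_*(u')\geq k_h(u')$ for $u<u'<1$. Letting $u'\to1$ gives $k_*(u)\geq k_c=k_*(1)$.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:threshold}}
By Proposition \ref{prop:speed}, $k_c\leq k_*\leq k_*(0)=2$. This settles $k>2$.

For $k\leq k_c$ the rest regime is empty. The union of the other two is $u>\max\{u_n(k),k_h^{-1}(k)\}$. This maximum equals $1$ for $k=k_c$ and is smaller than $1$ for $k<k_c$.

For $k_c<k\leq2$ the coexistence regime is empty. Since $k_*$ is nonincreasing, the admissible torques $u\geq0$ form a half-line that contains $1$ but not $0$. This half-line is open: on a strip $\calB_V$ with $V>(1+u)/k$, the strict inequalities \eqref{eq:pointwise} survive a small change of $u$, and they imply (i) of Theorem \ref{thm:range}. So it is $(U(k),\infty)$, with $U(k)<1$. The inequality $k_*\geq k_n$ gives $U\geq u_n$. For $k\geq1.95$ we have $u_n(k)<1/3$, and Proposition \ref{prop:speed} gives equality.
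\end{proofof}

\subsection{Proofs of Section \ref{sec:lower}}

\begin{proofof}{Proposition \ref{prop:flat}}
Suppose that such an equivalence exists. An asymptotically stable subset of an asymptotically stable compact invariant set is asymptotically stable in the ambient space \cite{Conley}. The monotone system therefore has a stable periodic orbit, of period $\tau$ say, as well as a fixed point. Let $\calC$ be its cone. Lift the orbit to a solution $z(\cdot)$ in $\real^N$, and the fixed point to $z_0$.

A power of the monodromy matrix at any point of the orbit maps $\calC\setminus\{0\}$ into $\interior\calC$. Its spectral radius is at most $1$, by stability, and it fixes $\dot z$. Hence $\pm\dot z$ is its Perron-Frobenius vector. After replacing $\calC$ by $-\calC$ if necessary, $\dot z(t)\in\interior\calC$ for all $t$. Thus
\[
\ell:=z(\tau)-z(0)\in\Lambda\cap\interior\calC .
\]
For a large integer $j$, the fixed point $z_0+j\ell$ satisfies $z_0+j\ell-z(0)\in\calC$. The lifted flow is monotone \cite[Theorem 1]{FS}, so $z_0+j\ell-z(0)-i\ell\in\calC$ for every integer $i\geq0$. Dividing by $i$ and letting $i\to\infty$ gives $-\ell\in\calC$, a contradiction.
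\end{proofof}

For Theorem \ref{thm:lower}, let $\zeta_+$ and $\zeta_-$ be the two orbits that arrive at $x_1$ along fast eigenvectors, from $v>0$ and from $v<0$ respectively. They are the branches of the stable manifold for $u<1$, and of the strong stable manifold for $u=1$. Let $L$ be the half-line $\{(\pi-a,-\eta)\,|\,\eta>0\}$, with coordinate $\eta$.

\begin{lemma}
\label{lem:spiral}
In the coexistence regime there are points
\[
0<\eta_1<\eta_1'<\eta_2<\eta_2'<\cdots
\]
of $L$, with $\eta_j$ on $\zeta_-$ and $\eta_j'$ on $\zeta_+$, such that $\eta_j\leq2\pi kj+\sqrt{8\pi j}$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:spiral}}
Put $\eta:=-v$ and $s:=\vartheta-(\pi-a)$, with the angle unwrapped. Follow backward in time either $\zeta_-$, starting from $x_1$, or the orbit of a point of $L$. As long as $\eta>0$, the variable $s$ increases and
\begin{equation}
\label{eq:graph}
\frac{d\eta}{ds}=k+\frac{F(s)}{\eta},\qquad F(s):=u-\sin(\pi-a+s).
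\end{equation}
The function $F$ is positive on $(0,\pi+2a)$ and nonpositive on the rest of the period. Its integral over a period is $2\pi u$, which is positive in the coexistence regime. Hence $\eta(s)^2/2\geq\int_0^sF>0$ for $s>0$, and the solution of \eqref{eq:graph} exists for all $s>0$.

We obtain a backward return map $\Pi:[0,\infty)\to(0,\infty)$, $\eta(0)\mapsto\eta(2\pi)$, in which the initial value $0$ stands for $\zeta_-$. It is strictly increasing because orbits do not cross. Put $\eta_j:=\Pi^j(0)$.

Along $\zeta_-$ let $r:=\eta-ks$, so that $r(0)=0$. Wherever $r>0$, \eqref{eq:graph} and $F\leq2$ give $d(r^2)/ds\leq4r/\eta\leq4$. Thus $r\leq2\sqrt s$, which is the bound on $\eta_j$.

The orbit $\zeta_+$ is different from $\gamma_\pm$, since these converge to the periodic orbit and to the sink. By (P3) it is unbounded in backward time. It lies below the periodic orbit, so $v$ is unbounded below on it. Consider the arc of $\zeta_-$ from $\eta_1$ to $x_1$, together with the vertical segment from $x_1$ to $\eta_1$. This is a simple closed curve in $v\leq0$ that encircles the cylinder. The orbit $\zeta_+$ has points on both sides of it, and it meets neither $\zeta_-$ nor $x_1$. So it meets $L$ at some $\eta_0'\in(0,\eta_1)$. The points $\eta_j':=\Pi^j(\eta_0')$ lie on $\zeta_+$ and belong to $(\eta_j,\eta_{j+1})$.
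\end{proofof}

\begin{proofof}{Theorem \ref{thm:lower}}
The cone field of Theorem \ref{thm:range}(ii) is cut out by two smooth fields of linear forms. Approximate their coefficients in $C^1(\calB_V)$ by polynomials in $(\cos\vartheta,\sin\vartheta,v)$. The strict inequalities \eqref{eq:pointwise} persist, which proves (i).

Now let $\calK$ be any cone field on $\calB_V$ that is contracted over a horizon.

\textbf{1)} \underline{The cone along the separatrices}:
By Lemma \ref{lem:signs}(c), at each point of $\zeta_\pm\cap\calB_V$ the quantity $f\wedge\delta x$ has one strict sign on $\calK\setminus\{0\}$. Each of the two sets $\zeta_\pm\cap\calB_V$ is connected, by forward invariance, so the sign is constant on it. Near $x_1$ the cones contain a fixed dominant eigenvector of $x_1$, while $f/|f|$ tends to opposite fast eigenvectors on $\zeta_+$ and on $\zeta_-$. The two signs are therefore opposite.

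\textbf{2)} \underline{The cone along $L$}:
Let $J:=\lfloor V/(16\pi k)\rfloor$. We may assume $J\geq2$, since otherwise (ii) is trivial. As $V\geq1/k$, Lemma \ref{lem:spiral} gives
\[
\eta_J\leq V/8+\sqrt{V/(2k)}\leq V/8+V/\sqrt2<V .
\]
So the $2J-1$ points $\eta_1<\eta_1'<\dots<\eta_J$ lie in $\calB_V$.

On $L$ we have $f=\eta e$, with the constant vector $e:=(-1,k)$. Define
\[
Z:=\{\eta\in(0,V]\ |\ e\text{ or }-e\text{ is in }\calK(\pi-a,-\eta)\}.
\]
This set is closed in $(0,V]$, and it contains none of the $2J-1$ points. By \textbf{1)}, the cones at two consecutive points lie on opposite sides of the line $\real e$. By continuity, $Z$ meets the open interval between them, and it therefore has a boundary point in that interval. Thus $Z$ has at least $2J-2$ boundary points in $(0,V)$.

\textbf{3)} \underline{Counting}:
If $\calK$ has format $(m,d)$, membership in $Z$ is determined by the signs of the $2m$ polynomials $\eta\mapsto Q_i(\pi-a,-\eta,\pm e)$. Each boundary point of $Z$ in $(0,V)$ is a root of one of these that is not identically zero. Hence $2md\geq2J-2$, which gives (ii).

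If $\calK$ is contracted over a horizon on $\calX$, then \textbf{2)} applies for every large $V$. The set of all $\eta>0$ such that $e$ or $-e$ is in $\calK(\pi-a,-\eta)$ then has infinitely many boundary points. If $\calK$ were definable in an o-minimal structure, this set would be a finite union of points and intervals. This proves (iii).
\end{proofof}

\end{document}
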